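# Weak Learners Without a Gap and Nearly Minimax Boosting with Random Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mannor and Meir proved that linear classifiers are weak learners when a gap separates the two classes, and asked what happens without a gap. We answer this for $m$ independent examples with a bounded density on the unit ball of $\mathbb R^d$, where $d\ge2$ is fixed and the labels are given, without noise, by a set $A$. Let $\gamma_m$ be the edge that linear classifiers guarantee under every weighting of the sample. If $A$ has finite perimeter, then $\sqrt m\,\gamma_m\to\infty$ in probability. We determine the worst-case order of $\gamma_m$, up to logarithms, on a scale of regularity running from fractional perimeter to smooth boundary. For every smooth domain inside the ball and the uniform density, the order is $m^{-1/3}$ if $d=2$ and $m^{-d/(3d-2)}$ if $d\ge3$. We then study AdaBoost with one random hyperplane per round. After any number $T\ge m^{3/2}$ of rounds, it learns $C^\alpha$ boundaries at the minimax rate $m^{-\alpha/(\alpha+d-1)}$, up to logarithms, simultaneously for all $1<\alpha\le d/2$.

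**Key words:** Boosting, Weak learner, Geometric discrepancy, Perimeter, Minimax rate

## 1 Introduction

The margin theory of boosting [SFBL98] assumes that, however the sample is weighted, some base classifier has a sufficiently large edge over random guessing. Mannor and Meir [MM00] derived an edge for linear classifiers from the geometry of the data. Their argument needs a gap between the classes. Their generalization bound also assumes that the boosting weights concentrate on few examples. They asked when the gap can be removed, and suggested drawing the hyperplanes at random from the motion-invariant measure.

We treat both questions in fixed dimension, for noise-free labels and a bounded density on a ball. When the classes touch, the gap in the sample tends to zero, and the edge is governed by the regularity of the boundary. Finite perimeter suffices for the edge to beat the critical order $m^{-1/2}$, while finite fractional perimeter does not. Theorems 4.1 and 4.2 give the exact worst-case exponent at every degree of regularity.

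The same estimates show that the weights which are hard for the weak learner must concentrate near the boundary. We use this to analyze the suggested algorithm, whose weak learner never looks at the data. Theorem 4.3 shows that it is minimax optimal, up to logarithms, for $C^\alpha$ boundaries with $1<\alpha\le d/2$. It needs no regularization, early stopping or knowledge of $\alpha$. In particular, it is nearly optimal for $C^2$ boundaries whenever $d\ge4$.

The one-dimensional existence problem was treated in [MM01]. In higher dimension, the theorems of Alexander [Ale90] and Matoušek [Mat95] show that the best edge which $m$ points can guarantee for *all* labelings has order $m^{-1/2-1/(2d)}$. This connection is developed in [AGHM23] and continued in [CLZ26], whose learning guarantees assume an edge independent of $m$. The rates and consistency theorems of [BLV03, MMZ03, BT07] allow noise, but rely on regularization or early stopping. Minimax rates for smooth boundaries are classical [MT95]. We know of no earlier proof that boosting without either device nearly attains them.

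The closest work is that of Paccolat, Spigler and Wyart [PSW21]. By scaling arguments and simulations, they predicted the exponent $d/(3d-2)$ for the error of the Laplace-kernel support vector machine on flat and spherical boundaries. The picture of a thin layer of support vectors is theirs. The kernel associated with random hyperplanes appears in [LL08].

Section 2 sets up the problem and Section 3 collects the tools. Section 4 contains the main results, and Section 5 lists what remains open. Three longer arguments are placed in appendices.

## 2 Boosting and Weak Learners

Fix $d\ge2$ and let $B$ be the closed unit ball. The sample $S$ consists of $m\ge2$ independent copies $(x_i,y_i)$ of $(X,Y)\in B\times\{\pm1\}$. Throughout, $X$ has a bounded density.

A linear classifier is a function $\xi(x)=\operatorname{sgn}(\theta\cdot x-b)$, with constants included. Let $\mu$ be the law of $\xi$ when $\theta$ is uniform on the unit sphere and $b$ is independent and uniform on $[-2,2]$. This is the normalized motion-invariant measure on the hyperplanes meeting $2B$. For $x,x'\in B$,

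$$K(x,x'):=\int\xi(x)\xi(x')\,d\mu(\xi)=1-c_d|x-x'|,\tag{1}$$

because the probability of separating two points is proportional to their distance.

For a finitely supported signed measure $\nu$, put

$$e_\nu(\xi)=\int\xi\,d\nu,\qquad D(\nu)=\sup_\xi|e_\nu(\xi)|,\qquad D_2(\nu)^2=\int e_\nu(\xi)^2\,d\mu(\xi).$$

A probability vector $P$ on the sample defines the measure $\nu_P$ with mass $P_iy_i$ at $x_i$. The weighted error of $\xi$ is $(1-e_{\nu_P}(\xi))/2$.

**Definition 1** *The guaranteed edge and the guaranteed mean-square edge of $S$ are*

$$\gamma_m=\min_PD(\nu_P),\qquad \Gamma_m=\min_PD_2(\nu_P).$$

Clearly $\Gamma_m\le\gamma_m$, and neither increases when examples are added.

AdaBoost with the best linear classifier in each round reaches margins of order $\gamma_m$ after $O(\gamma_m^{-2}\log m)$ rounds [SFBL98]. The complexity term in the margin bound of [KP02] is then of order $1/(\gamma_m\sqrt m)$. We therefore call the weak learner *effective* if $\sqrt m\,\gamma_m\to\infty$ in probability. Mannor and Meir used an older bound, and required $\sqrt m\,\gamma_m/\log m\to\infty$. We call this *strongly effective*.

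Except in Example 1 and Lemma 4.1, we assume $Y=\chi(X)$, where $\chi$ equals $1$ on a set $A\subset B$ and $-1$ elsewhere.

**Definition 2** *The set $A$ has regularity $\alpha$, with constant $M\ge1$, in the following cases.*

- *For $0<\alpha\le1$: $\operatorname{vol}(A\triangle(A+z))\le M|z|^\alpha$ for all $z$.*
- *For $\alpha>1$: $A=\{\varphi>0\}\cap B$, where $\|\varphi\|_{C^\alpha(\mathbb R^d)}\le M$ and $|\varphi|+|\nabla\varphi|\ge1/M$ everywhere.*

For integer $\alpha$, the derivatives of order $\alpha-1$ need only be Lipschitz. Regularity $1$ is the same as finite perimeter. It covers all convex sets and the XOR pattern with no gap.

Constants $C,c>0$ depend only on $d$, $\alpha$, $M$ and the bound on the density, unless stated otherwise. For $\alpha>1$ we will often use

$$\operatorname{vol}\{x:|x-z|\le t,\ |\varphi(x)|\le\delta\}\le C\delta t^{d-1}\qquad(t\le 2d).\tag{2}$$

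This is trivial for $\delta\ge1/(2M)$. For smaller $\delta$, on any ball of small fixed radius that meets the set, some directional derivative of $\varphi$ is bounded below. Fubini's theorem then gives (2).

Figure 1 shows the algorithm we analyze. It is AdaBoost [FS97] with the usual step size.

> **AdaBoost with random hyperplanes**
>
> Set $f_0=0$. For $t=1,\dots,T$:
>
> - Let $P_t(i)$ be proportional to $\exp(-y_if_{t-1}(x_i))$.
> - Draw $\xi_t$ from $\mu$, independently of everything else, and set $e_t=e_{\nu_{P_t}}(\xi_t)$.
> - If $|e_t|=1$, stop and set $f_T=e_t\xi_t$. Otherwise set $f_t=f_{t-1}+w_t\xi_t$, where $w_t=\frac12\log\frac{1+e_t}{1-e_t}$.
>
> Output $\operatorname{sgn}f_T$.

*Figure 1: The algorithm. Its error is $\operatorname{err}(f_T)=\mathbf P_{X,Y}[Yf_T(X)\le0]$.*

## 3 Background from Geometric Discrepancy

For a function $f$ on $B$, let $V(f)$ and $W(f)$ be the least numbers such that

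$$\Big|\int f\,d\nu\Big|\le V(f)D(\nu),\qquad\Big|\int f\,d\nu\Big|\le W(f)D_2(\nu)$$

for all finitely supported $\nu$ on $B$. Both satisfy the triangle inequality, and $V\le W$. Half of the hyperplanes miss $B$, so $W(1)\le\sqrt2$. Taking $\nu=\nu_P$ gives

$$y_if(x_i)\ge1\ \text{for all }i\quad\Longrightarrow\quad 1/\gamma_m\le V(f),\quad 1/\Gamma_m\le W(f).\tag{3}$$

For smooth, compactly supported $f$ and a unit vector $\theta$, define

$$\mathcal E(f)=\int|\omega|^{d+1}|\hat f(\omega)|^2d\omega,\qquad G_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}is|s|^{d-1}\hat f(s\theta)e^{ist}ds.$$

The next lemma is a standard consequence of Radon inversion; compare [MSX24].

**Lemma 3.1** *Let $f$ be smooth with compact support.*

1. *$|\int f\,d\nu|\le D(\nu)\int\|G_\theta\|_1d\theta$ for every finitely supported $\nu$ on $\mathbb R^d$.*
2. *If $f$ is supported in $2B$, then $W(f)^2\le C\mathcal E(f)$.*
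3. *If $f$ is supported in $CB$ and its derivatives up to order $d+1$ are bounded by $C$, then $V(f\circ\Phi)\le C'$ for every affine map $\Phi$.*

**Proof** Under the hypothesis of part 3, the Fourier transform of $G_\theta$ and its derivative are $O(1/(1+|s|))$. Hence $(1+|t|)G_\theta$ is bounded in $L^2$, and $G_\theta$ is bounded in $L^1$. In particular, $G_\theta$ is always integrable.

Fourier inversion in polar coordinates gives $f(x)=\int g_\theta(\theta\cdot x)d\theta$, where $g_\theta'=G_\theta$ and $g_\theta$ vanishes at $\pm\infty$. Thus

$$f(x)=\tfrac12\iint G_\theta(b)\operatorname{sgn}(\theta\cdot x-b)\,db\,d\theta.$$

This proves part 1. Part 3 follows because an affine image of $\nu$ has discrepancy at most $D(\nu)$.

For part 2, subtract the same identity at a point $x_0$ with $|x_0|=2$, where $f(x_0)=0$. Only $|b|\le2$ then contributes. Integrate against $\nu$, and use Cauchy–Schwarz together with $|\nu(B)|\le\sqrt2D_2(\nu)$. This gives $W(f)^2\le C\int\|G_\theta\|_2^2d\theta$, which is a constant multiple of $\mathcal E(f)$ by Plancherel's theorem. ∎

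Splitting the frequencies at $|\omega|=1/h$ gives, for every $h>0$,

$$\mathcal E(f)\le C\big(h^{1-d}\|\nabla f\|_2^2+h^{d+1}\|\nabla^{d+1}f\|_2^2\big).\tag{4}$$

We correct individual examples with disjoint bumps, as in [RZ19].

**Lemma 3.2** *Let $z_1,\dots,z_n\in B$, and let $0<r_i\le1$ satisfy $r_i\le|z_i-z_j|$ for $j\ne i$. For any reals $a_i$ there is a function $g$ with $g(z_i)=a_i$ and*

$$|g|\le\max_i|a_i|,\qquad W(g)^2\le C\sum_i a_i^2/r_i,\qquad V(g)\le C\sum_i|a_i|.$$

**Proof** Take a smooth $\psi$ with $0\le\psi\le\psi(0)=1$, supported in $|x|<1/2$. The functions $g_i=a_i\psi((\cdot-z_i)/r_i)$ have disjoint supports, and $\mathcal E(g_i)=Ca_i^2/r_i$. Put $g=\sum g_i$.

For odd $d$, $\mathcal E(g)=c\|\nabla^{(d+1)/2}g\|_2^2=\sum\mathcal E(g_i)$. For even $d$,

$$\mathcal E(g)=c\iint\frac{|\nabla^{d/2}g(x)-\nabla^{d/2}g(x')|^2}{|x-x'|^{d+1}}\,dx\,dx'.$$

At most two of the $g_i$ contribute at each $(x,x')$, so $\mathcal E(g)\le2\sum\mathcal E(g_i)$. Now apply parts 2 and 3 of Lemma 3.1. ∎

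Upper bounds on the edge come from pairing nearby points, a familiar device in discrepancy theory [Bec84, CW89].

**Lemma 3.3** *Let $(u_j,v_j)$, $1\le j\le n$, be independent random pairs of points, with $n\ge2$. Put $Z(\xi)=\sum_j(\xi(u_j)-\xi(v_j))$. Let $n^*$ be the largest number of pairs separated by one linear classifier, and let $\kappa=\sup_\xi\sum_j\mathbf P[\xi(u_j)\ne\xi(v_j)]$. Then*

$$\mathbf E\sup_\xi|Z(\xi)-\mathbf EZ(\xi)|\le C\sqrt{\mathbf En^*\log n},\qquad \mathbf En^*\le2\kappa+C\log n.$$

**Proof** Symmetrize with independent signs. Given the points, there are at most $(2n+1)^{d+1}$ vectors $(\xi(u_j)-\xi(v_j))_j$, each of length at most $2\sqrt{n^*}$. The sub-Gaussian maximal inequality and Jensen's inequality give the first claim. The same argument for the indicators of separation gives $\mathbf En^*\le\kappa+C\sqrt{\mathbf En^*\log n}$, which implies the second. ∎

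If the $u_j$ are positive examples and the $v_j$ are negative examples, then uniform weights on them show that

$$\gamma_m\le\sup_\xi|Z(\xi)|/(2n)\le n^*/n.\tag{5}$$

## 4 On the existence of weak learners without a gap

We first explain why the labels must be free of noise.

**Example 1** Suppose the Bayes error is positive. Then the distribution is a mixture, in one component of which the label is a fair coin independent of $X$. Except with exponentially small probability, at least $cm$ examples come from this component; here constants depend on the distribution.

By [CW89], these examples can be matched so that every linear classifier separates $O(m^{1-1/d})$ pairs. Keep the pairs with opposite labels. With the same kind of exception they form a constant fraction, and their orientations are independent fair coins. Lemma 3.3 and (5) give $\mathbf E\gamma_m\le Cm^{-1/2-1/(2d)}\sqrt{\log m}$. So the weak learner is not effective. ∎

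In the other direction, it suffices to find a function that has a large margin at most points.

**Lemma 4.1** *For every bounded measurable $f$,*

$$\mathbf E[1/\Gamma_m]\le W(f)+C\big(m^{1+1/d}\,\mathbf E(1-Yf(X))_+^2\big)^{1/2}.$$

*The same holds with $\gamma_m$ and $V$ in place of $\Gamma_m$ and $W$.*

**Proof** Let $r_i$ be the distance from $x_i$ to the nearest other sample point, truncated at $1$. Since $d\ge2$,

$$\mathbf E[1/r_i\mid x_i,y_i]\le1+\int_0^1\min(1,Cmt^d)\,t^{-2}dt\le Cm^{1/d}.$$

Use Lemma 3.2 with $a_i=y_i(1-y_if(x_i))_+$, apply (3) to $f+g$, and take expectations. ∎

### 4.1 Main Theorem

Put $\alpha_2=2$ and $\alpha_d=d/2$ for $d\ge3$. Define

$$\beta(\alpha)=\begin{cases}\dfrac{d+1-\alpha}{2d},&0<\alpha\le1,\\[2mm]\dfrac{d}{2(\min(\alpha,\alpha_d)+d-1)},&\alpha\ge1.\end{cases}$$

Thus $\beta(1)=1/2$. The smallest value $\beta(\infty)$ is $1/3$ for $d=2$ and $d/(3d-2)$ for $d\ge3$. Let $\Lambda=\log m$ if $\alpha=d/2>1$, and $\Lambda=1$ otherwise.

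**Theorem 4.1** *Let $X$ have a bounded density on $B$, and let the labels be given by a set of regularity $\alpha>0$. Then*

$$\mathbf E[1/\gamma_m]\le C\Lambda\,m^{\beta(\alpha)}.$$

*If the set has finite perimeter, then moreover $\mathbf E[1/\gamma_m]=o(\sqrt m)$. Hence the linear weak learner is effective for $\alpha\ge1$, and strongly effective for $\alpha>1$. For $d\ge3$, both estimates also hold for $\Gamma_m$.*

**Theorem 4.2** *The exponents in Theorem 4.1 cannot be improved. In the following statements, constants may depend on the distribution.*

1. *For every $\alpha>0$ there is a set of regularity $\alpha$ such that, for uniform $X$ and all $m$,*
$$\mathbf E\gamma_m\le Cm^{-\beta(\alpha)}(\log m)^C.$$
*For $\alpha<1$, the weak learner is therefore not effective on this set.*
2. *Suppose that, near some interior point of $B$, the density is bounded below and the classes lie on the two sides of a $C^2$ hypersurface with definite second fundamental form. Then $\mathbf E\gamma_m\le Cm^{-\beta(\infty)}(\log m)^C$.*

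Theorem 4.2 is proved in Appendix C. A smooth domain satisfies the curvature condition at its farthest point from the origin. Markov's inequality thus yields an exponent that does not depend on the domain.

**Corollary 4.1** *Let $X$ be uniform, and let $A$ be a nonempty $C^\infty$ domain whose closure lies in the interior of $B$. Then $\log(1/\gamma_m)/\log m$ converges in probability to $1/3$ if $d=2$, and to $d/(3d-2)$ if $d\ge3$.*

The next lemma is used both for Theorem 4.1 and for boosting. For $\alpha>1$, put

$$a=\min(\alpha,d/2),\qquad h=2^{-J}\asymp m^{-1/(a+d-1)},\qquad\delta=h^a.\tag{6}$$

Then $\delta\le h$ and $m\delta\asymp h^{1-d}$. Informally, $\delta$ is the thickness of a layer around the boundary, and $h$ is the spacing of the examples in it.

**Lemma 4.2** *Let $A$ have regularity $\alpha>1$.*

1. *There is a function $F$ with $W(F)\le C\Lambda h^{-d/2}$ and $\chi F\ge c|\varphi|/\delta-1$ on $B$.*
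2. *$\mathbf E[\Gamma_m^{-2}]\le C\Lambda^2h^{-d}$.*

**Proof** We may assume that $m$ is large. Let $\varphi_j$ be the mollification of $\varphi$ at scale $2^{-j}$ by a smooth, compactly supported kernel whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Put $\Delta_j=\varphi_j-\varphi_{j-1}$. Taylor's formula gives

$$|\varphi-\varphi_j|\le C2^{-j\alpha},\qquad|\nabla^n\Delta_j|\le C2^{j(n-\alpha)}\quad(0\le n\le d+1).$$

By mollifying an indicator, choose $0\le\zeta_j\le1$ equal to $1$ on $\{|\varphi|\le2^{-j}\}$, supported in $\{|\varphi|\le C2^{-j}\}$, and with $|\nabla^n\zeta_j|\le C2^{jn}$. Let $\zeta$ be a fixed cutoff, equal to $1$ on $B$ and supported in $2B$. Define

$$\tilde F=\zeta\Big(\varphi_{j_0}+\sum_{j_0<j\le J}\zeta_j\Delta_j\Big).$$

If $\zeta_j(x)\ne1$, then $2^{-j}<|\varphi(x)|$. Hence, on $B$,

$$|\tilde F-\varphi|\le Ch^\alpha+C\min(2^{-j_0},|\varphi|)^\alpha\le C_0\delta+|\varphi|/2,$$

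for a large constant $j_0$. This is where $\alpha>1$ is used.

By (2), the support of $\zeta\zeta_j\Delta_j$ has volume $O(2^{-j})$. Inequality (4) at scale $2^{-j}$ and Lemma 3.1 give $W(\zeta\zeta_j\Delta_j)\le C2^{j(d/2-\alpha)}$. Summing, $W(\tilde F)\le C\Lambda h^{a-d/2}$. So $F=\tilde F/(C_0\delta)$ proves part 1.

For part 2, note that $\chi F\ge-1$ on $B$, and $\chi F\ge3$ outside a layer $\mathcal L=\{|\varphi|\le C\delta\}$. For $x_i\in\mathcal L$, let $r_i$ be its distance to the nearest other example *in the layer*, truncated at $1$. Apply Lemma 3.2 to these examples with $a_i=2y_i$. Since $|g|\le2$, we have $y_i(F+g)(x_i)\ge1$ for every $i$.

By (2), for $t\le h$,

$$\mathbf P[r_i<t\mid x_i]\le Cm\min(\delta t^{d-1},t^d)\le C(t/h)^2.$$

The last step uses the first term of the minimum if $d\ge3$, and the second if $d=2$. Thus $\mathbf E[1/r_i\mid x_i]\le C/h$, and $\mathbf EW(g)^2\le Cm\delta/h\le Ch^{-d}$. Now use (3). ∎

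**Proof of Theorem 4.1** For $\alpha>1$ and $d\ge3$, the claim follows from Lemma 4.2, since $h^{-d/2}\asymp m^{\beta(\alpha)}$.

For $\alpha\le1$, let $k$ be a smooth radial probability density, supported in $B$ and positive near $0$. For $R\le1$, put $k_R=R^{-d}k(\cdot/R)$ and $\chi_R=\chi*k_R$. Derivatives of $k$ have mean zero, so for $1\le n\le d+1$,

$$\|\nabla^n\chi_R\|_\infty\le CR^{-n},\qquad\|\nabla^n\chi_R\|_1\le CR^{\alpha-n}.$$

Also $\|\chi-\chi_R\|_1\le CR^\alpha$. Applying (4) to $\chi_R+1$, we obtain

$$W(\chi_R)^2\le CR^{\alpha-d-1},\qquad\mathbf E(1-Y\chi_R(X))^2\le CR^\alpha.\tag{7}$$

Lemma 4.1 with $R=m^{-1/d}$ gives the claim.

The estimate $o(\sqrt m)$ is proved in Appendix A. The case $d=2$, $\alpha>1$ is proved in Appendix B. ∎

**Remark 1** Integrating $F$ against $\nu_P$ shows that every weighting satisfies

$$\sum_iP_i|\varphi(x_i)|\le C\delta\big(1+\Lambda h^{-d/2}D_2(\nu_P)\big).$$

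So either random hyperplanes have a large edge, or most of the weight lies in a thin layer around the boundary. This replaces the assumption in [MM00] that the weights concentrate.

### 4.2 Application to boosting

**Theorem 4.3** *Let $X$ have a bounded density on $B$, and let the labels be given by a set of regularity $\alpha>1$. Put $a=\min(\alpha,d/2)$. There is a number $T_0=T_0(S)$ with $\mathbf ET_0\le Cm^{d/(a+d-1)}(\log m)^3$ such that, for every $T$, the algorithm of Figure 1 satisfies*

$$\mathbf E\big[\operatorname{err}(f_T)\,\mathbf 1\{T\ge T_0\}\big]\le Cm^{-a/(a+d-1)}(\log m)^{d+4}.$$

*For every $T\ge m^{3/2}$, the same bound holds without the indicator.*

A margin bound alone does not give this rate. We will show that $f_T$ is close to a potential generated by the accumulated weights, and that this potential is nearly polynomial on each of a small number of cubes.

**Proof** Use the notation (6). Put $N=\Gamma_m^{-2}$ and $T_0=C_1N\log m$, with $C_1$ large. Lemma 4.2 bounds $\mathbf ET_0$. Fix $S$ with $T\ge T_0$. In Steps 1 and 2 we assume that $N\le m^2$ and that the algorithm does not stop early.

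*Step 1: Decomposing the vote.* Write $\nu_t=\nu_{P_t}$ and $H=\sum_{t\le T}D_2(\nu_t)^2$. Then $H\ge T/N\ge C_1\log m$. Given the past, $e_t^2$ has mean $D_2(\nu_t)^2$, and $e_t\xi_t(x)$ has mean

$$u_t(x)=\sum_iP_t(i)y_iK(x,x_i).$$

Put $Z(x)=\sum_t(e_t\xi_t(x)-u_t(x))$. This is a martingale sum whose increments are bounded by $2$ and have conditional variances at most $D_2(\nu_t)^2$.

Use $e^{-s}\le1-s/2$ on $[0,1]$ and $e^s\le1+s+s^2$ on $[-1,1]$. For each $x\in B$ they give

$$\mathbf E\exp\Big(\frac H2-\sum_te_t^2\Big)\le1,\qquad\mathbf E\exp\Big(\pm\frac{Z(x)}{200}-\frac H{200^2}\Big)\le1.$$

If the algorithm stops early, these sums are taken up to the stopping time. By Markov's inequality,

$$\sum_te_t^2\ge H/2-3\log m,\qquad|Z(x)|\le H/200+600\log m,\tag{8}$$

each with failure probability at most $2m^{-3}$. At a cost of $C/m$ in expected error, we assume (8) at all sample points and at the test point.

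Let $L=-\frac12\sum_t\log(1-e_t^2)\ge\frac12\sum_te_t^2$. The usual AdaBoost identity is $\frac1m\sum_ie^{-y_if_T(x_i)}=e^{-L}$. For large $C_1$ it follows that

$$L\ge H/5,\qquad|Z(x)|\le L/20,\qquad y_if_T(x_i)\ge L-\log m\ge0.9L.\tag{9}$$

Now write

$$f_T/L=U+g+Z/L,$$

where

$$U=\sum_ip_iy_iK(\cdot,x_i),\qquad p_i=\frac1L\sum_tP_t(i),\qquad g=\frac1L\sum_t(w_t-e_t)\xi_t.$$

For $0\le e<1$ we have $\frac12\log\frac{1+e}{1-e}-e\le-\frac12\log(1-e^2)$, since $\log(1+e)\le e$. So the coefficients of $g$ have absolute sum at most $1$. The sets $\{(\theta,b):\theta\cdot x\ge b\}$, indexed by $x$, form a VC class. Sampling terms of $g$ and applying [VC71] gives a linear combination $g'$ of $n_0=O(1)$ linear classifiers with $|g-g'|\le1/20$ everywhere.

We need two facts about the masses $p_i$. The first is

$$\sum_ip_i=T/L\le5N.\tag{10}$$

For the second, note that $D_2(\nu_t)\le\sqrt N\,D_2(\nu_t)^2$, and so $D_2(\sum_t\nu_t/L)\le5\sqrt N$. The function $F$ of Lemma 4.2 then gives

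$$\sum_ip_i\big(c|\varphi(x_i)|/\delta-1\big)\le\sum_ip_iy_iF(x_i)\le5\sqrt N\,W(F).$$

Using (10) and $\delta\le h$, we conclude that

$$\sum_ip_i|\varphi(x_i)|\le Ch\big(N+\Lambda^2h^{-d}\big).\tag{11}$$

*Step 2: Approximating the potential.* We combine adaptive subdivision [BS67] with the separation of near and far sources used in multipole methods [GR87].

For a dyadic subcube $Q$ of $[-1,1]^d$ with side $s$, let $Q^*$ be the concentric ball of radius $3\sqrt d\,s$. Starting from $[-1,1]^d$, split $Q$ into $2^d$ children whenever

$$s\sum_{x_i\in Q^*}p_i>c_1,\tag{12}$$

where $c_1$ is a small constant. By (10), the process ends.

Consider a final cube $Q$ with center $z$, and let $x\in Q$. The near sources satisfy $c_d\sum_{x_i\in Q^*}p_i|x-x_i|\le1/40$. For $x_i\notin Q^*$,

$$|x-x_i|=|z-x_i|\sqrt{1+v_i(x)},$$

where $v_i$ is a quadratic polynomial with $|v_i|\le1/2$ on $Q$. Truncating the binomial series after the power $q$ causes an error $O(2^{-q})$. By (1), (10) and $N\le m^2$, we may take $q=\lceil C\log m\rceil$ and obtain a polynomial $\pi_Q$ of degree at most $2q$ with

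$$|U-\pi_Q|\le1/20\quad\text{on }Q\cap B.$$

It remains to count the cubes that are split. At each scale the balls $Q^*$ have bounded overlap.

- By (10) and (12), at most $CsN$ cubes of side $s$ are split. All scales $s\le h$ together contribute at most $ChN$.
- If $s>h$ and $Q^*$ meets $\{|\varphi|\le s\}$, then $Q\subset\{|\varphi|\le Cs\}$. By (2), there are at most $Cs^{1-d}\le Ch^{1-d}$ such cubes of side $s$.
- If $s>h$ and $|\varphi|>s$ on $Q^*$, then (12) implies $\sum_{x_i\in Q^*}p_i|\varphi(x_i)|>c_1$. By (11), there are at most $Ch(N+\Lambda^2h^{-d})$ such cubes of side $s$.

There are $O(\log m)$ scales above $h$. The number of final cubes is therefore at most

$$Ch\big(N+\Lambda^2h^{-d}\big)\log m.\tag{13}$$

*Step 3: Bounding the error.* Consider all sets

$$\{(x,y):x\in Q,\ y(\pi(x)+g'(x))\le1/2\},\tag{14}$$

where $Q$ is an axis-parallel cube, $\pi$ is a polynomial of degree at most $2q$, and $g'$ is a linear combination of $n_0$ linear classifiers. Once the traces of the cube and of the classifiers are fixed, the condition is linear in $O(q^d)$ coefficients. So these sets have at most $(2m)^{Cq^d}$ traces on $2m$ points.

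The $\varepsilon$-net theorem [BEHW89] bounds the probability that some set of probability above $\varepsilon$ misses the sample by $2(2m)^{Cq^d}2^{-m\varepsilon/2}$. Hence, with probability at least $1-1/m$, every set (14) that misses the sample has probability at most $C(\log m)^{d+1}/m$.

For a final cube $Q$, the function $\pi_Q+g'$ differs from $f_T/L$ by at most $3/20$ wherever (8) holds. By (9), its set (14) misses the sample. This set contains every misclassified point of $Q$ at which (8) holds. Summing over the cubes, the error outside the exceptional events is at most

$$\frac{Ch(N+\Lambda^2h^{-d})(\log m)^{d+2}}m.\tag{15}$$

If $N>m^2$, this bound exceeds $1$. If the algorithm stops early, its error set is itself of the form (14) and misses the sample, so (15) again applies.

Take expectations and use Lemma 4.2. Since $h^{1-d}/m\asymp\delta$, the first claim follows. Finally, for $T\ge m^{3/2}$,

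$$\mathbf P[T_0>T]\le Ch^{-d}(\log m)^3m^{-3/2}\le C\delta(\log m)^3,$$

because $h^{-d}/\delta\asymp m/h\le Cm^{3/2}$. ∎

**Remark 2** For $1<\alpha\le d/2$, the exponent in Theorem 4.3 is the minimax exponent [MT95], provided $M$ is large enough and the uniform density is allowed. Indeed, perturb a flat boundary by $\asymp h^{1-d}$ disjoint bumps of width $h$ and height $h^\alpha$, with independent signs. Each sign affects a region of probability $\asymp1/m$, which the sample misses with probability bounded below. Every learner therefore has average error at least $ch^{1-d}/m\asymp m^{-\alpha/(\alpha+d-1)}$.

**Remark 3** For $d\ge3$ we have $\mathbf ET_0=o(m)$. Thus $T=m$ random hyperplanes already give the rate of Theorem 4.3 in probability.

## 5 Conclusions

For a bounded density on a ball in fixed dimension, linear weak learners do not need a gap. Noise-free labels are necessary for effectiveness, and finite perimeter is then sufficient. For $C^\alpha$ boundaries with $1<\alpha\le d/2$, AdaBoost turns random hyperplanes into a nearly minimax classifier, and the guarantee holds for arbitrarily long runs.

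Several questions remain open. The logarithmic factors between Theorems 4.1 and 4.2 are undetermined. For $\alpha>d/2$ we prove only an upper bound of order $m^{-d/(3d-2)}$, up to logarithms, on the error of the algorithm. The analysis in [PSW21] suggests that this order is exact. Finally, the proof of Theorem 4.3 uses the randomness of the hyperplanes, and we do not know whether choosing the best hyperplane in each round gives the same rate.

## Appendix

### A Proof of Theorem 4.1 for sets of finite perimeter

Let $\sigma=|D\mathbf 1_A|$ be the perimeter measure. We use De Giorgi's theorem [EG92, Chapter 5] in the following form. The measure $\sigma$ is surface measure on a subset of countably many $C^1$ hypersurfaces. At $\sigma$-almost every $z$, the blow-ups of $\chi$ converge in $L^1_{\rm loc}$ to the sign function $\chi^z$ of a half-space through $z$, and $\sigma(z+RB)/R^{d-1}$ tends to a positive constant depending only on $d$.

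**The case $d\ge3$.** For $\kappa\ge1$, put $\Phi_R=(1-\kappa\chi\chi_R)_+^2$. We claim that

$$\limsup_{R\to0}\frac1R\int\Phi_R\le\frac C\kappa.\tag{16}$$

Fix $\varepsilon>0$. Let $E_R$ be the set of points $z$ as above for which

$$\sigma(z+RB)\ge cR^{d-1},\qquad\int_{z+4\sqrt dRB}|\chi-\chi^z|\le\varepsilon R^d.$$

Then $\sigma(E_R^c)\to0$. Tile space by cubes $Q$ of side $R$, and let $Q^*$ now be the concentric ball of radius $2\sqrt dR$. Call $Q$ good if $Q^*$ meets $E_R$.

Since $\Phi_R\le2\kappa^2|\chi-\chi_R|$, the Poincaré inequality gives $\int_Q\Phi_R\le C\kappa^2R\,\sigma(Q^*)$. The cubes that are not good therefore contribute at most $C\kappa^2R\,\sigma(E_R^c)=o(R)$.

There are at most $CR^{1-d}$ good cubes, by the lower bound on $\sigma(z+RB)$ and bounded overlap. For a half-space, $\Phi_R$ is at most $1$ and vanishes beyond distance $CR/\kappa$ from the boundary. Replacing $\chi$ by $\chi^z$ changes $\int_Q\Phi_R$ by at most $C\kappa^2\varepsilon R^d$. The good cubes thus contribute at most $CR(1/\kappa+\kappa^2\varepsilon)$. Letting $\varepsilon\to0$ proves (16).

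Apply Lemma 4.1 to $\kappa\chi_R$ with $R=\lambda m^{-1/d}$. By (7) and (16),

$$\limsup_m\frac{\mathbf E[1/\Gamma_m]}{\sqrt m}\le C\kappa\lambda^{-d/2}+C\sqrt{\lambda/\kappa}.$$

Take $\kappa=\lambda^{5/4}$ and let $\lambda\to\infty$. Both terms tend to zero.

**The case $d=2$.** We show that $V(\chi_R)=o(1/R)$. Let $\tau_\theta$ be the image of the signed measure $\theta\cdot D\mathbf 1_A$ under $x\mapsto\theta\cdot x$. Its total variation is at most the perimeter, and its Fourier transform is $is\,\hat{\mathbf 1}_A(s\theta)$.

For all but countably many $\theta$, the points whose tangent is orthogonal to $\theta$ form a $\sigma$-null set. For such $\theta$, a change of variables on each $C^1$ curve shows that $\tau_\theta$ is absolutely continuous.

Define $w$ by $\hat w(s)=|s|\hat k(s\theta)$, which does not depend on $\theta$. Both $\hat w$ and its derivative lie in $L^2$, so $w\in L^1$. Also $\int w=0$. For $f=\mathbf 1_A*k_R$ we have

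$$G_\theta=cR^{-1}\,w_R*\tau_\theta,\qquad w_R=R^{-1}w(\cdot/R).$$

The norms $\|w_R*\tau_\theta\|_1$ are uniformly bounded, and tend to zero whenever $\tau_\theta$ is absolutely continuous. Dominated convergence and Lemma 3.1 give $V(\chi_R)=o(1/R)$.

With $R=\lambda m^{-1/2}$, Lemma 4.1 and (7) yield $\limsup_m\mathbf E[1/\gamma_m]/\sqrt m\le C\sqrt\lambda$. Let $\lambda\to0$. ∎

### B Proof of Theorem 4.1 for smooth boundaries in the plane

We may assume $1<\alpha\le2$. We use the affine invariance in Lemma 3.1, with a decomposition of the kind used for curvelets [CD04].

Put $h_j=2^{-j}$ and $\delta_j=h_j^\alpha$. The mollifications of Lemma 4.2 satisfy

$$|\varphi-\varphi_j|\le C_0\delta_j,\qquad|\nabla\varphi_j|\le C,\qquad|\nabla^n\varphi_j|\le Ch_j^{\alpha-n}\quad(n=2,3).$$

Let $\Theta$ be smooth, odd, nondecreasing and equal to $1$ on $[1,\infty)$. The function $s_j=\Theta(\varphi_j/(C_0\delta_j))$ equals $\operatorname{sgn}\varphi$ wherever $|\varphi|\ge2C_0\delta_j$. So $s_j-s_{j-1}$ is supported in $\{|\varphi|\le C\delta_j\}$. Split it by a smooth partition of unity at scale $h_j$. By (2), only $O(1/h_j)$ nonzero pieces meet $B$.

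Let $j$ exceed a large constant $j_0$, and take a point $z$ in the support of one piece. Then $|\nabla\varphi(z)|\ge c$. Let $\mathbf n$ be the unit vector along this gradient, and let $\mathbf t$ be a unit vector orthogonal to it. Use the coordinates

$$x=z+h_jt_1\mathbf t+\delta_jt_2\mathbf n.$$

By Taylor's formula, the piece is supported in $|t_1|+|t_2|\le C$. On this region $|\partial_{\mathbf t}\varphi_j|\le Ch_j^{\alpha-1}$. All derivatives of $\varphi_j/\delta_j$ of orders $1$ to $3$ are therefore bounded in the new coordinates. The same holds for $\varphi_{j-1}/\delta_{j-1}$ and for the partition of unity.

Part 3 of Lemma 3.1 shows that each piece has $V\le C$. After a cutoff it also gives $V(s_{j_0})\le C$. Summing, $V(s_J)\le C/h_J$.

The expected number of examples with $y_is_J(x_i)<1$ is at most $Cm\delta_J$. Apply Lemma 3.2 to the whole sample, with $a_i=y_i-s_J(x_i)$. Then (3) gives

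$$\mathbf E[1/\gamma_m]\le C/h_J+Cmh_J^\alpha.$$

Choose $h_J\asymp m^{-1/(\alpha+1)}$. ∎

### C Proof of Theorem 4.2

In this appendix, $\lessapprox$ hides constants and powers of $\log m$, and $m$ is large. The scales $h$ and $\delta$ are chosen anew in each construction.

**Reduction to pairs of regions.** Each construction gives disjoint regions $U_j^+\subset A$ and $U_j^-\subset B\setminus A$, for $1\le j\le n$, of volume at least $C\log m/m$. With probability at least $1-1/m$, every region contains an example. Given this event and $A$, the first examples in the regions are independent and uniform. If the density is only bounded below there, we use the examples from a uniform mixture component.

Thus (5) applies, with an additive error $1/m$, to uniform points $u_j\in U_j^+$ and $v_j\in U_j^-$. If the pairs of regions are fixed or independent, Lemma 3.3 gives

$$\mathbf E\gamma_m\lessapprox\frac1m+\frac{\sup_\xi|\mathbf EZ(\xi)|+\sqrt{\kappa+1}}n.\tag{17}$$

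Some constructions use a random set $A$. Suppose that $\mathbf E\gamma_m\le b_m:=Cm^{-\beta}(\log m)^C$ on average over $A$. Then $\sum_ll^{-2}\mathbf E[\gamma_{2^l}\mid A]/b_{2^l}$ has finite mean, and so is finite for almost every $A$. By monotonicity in $m$, one fixed set satisfies the bound for all $m$, with two more logarithms.

**Curved boundaries.** Locally the boundary is a graph $x_d=u(x')$ over a cube $\Omega\subset\mathbb R^{d-1}$. After a reflection, $\nabla^2u\ge cI$. Divide $\Omega$ into $n\asymp h^{1-d}$ cubes of side $h$. Over each cube, take the two regions of vertical thickness $\delta$ adjacent to the graph, where $h^{d-1}\delta\asymp\log m/m$.

Suppose first that $d\ge3$, and set $\delta=h^{d/2}$. For every affine function $\ell$,

$$\operatorname{vol}_{d-1}\{x'\in\Omega:|u-\ell|\le t\}\le Ct.\tag{18}$$

To see this, restrict to a two-dimensional coordinate slice, and use polar coordinates about the minimizer of $u-\ell$ on that slice. The radial derivative is at least $cr$. So along each ray, the integral of $r\,dr$ over $\{|u-\ell|\le t\}$ is at most $2t/c$. Fubini's theorem gives (18).

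To bound $\mathbf EZ$, couple the two uniform points by vertical reflection across the graph. Only a nonvertical hyperplane $x_d=\ell(x')$ can separate them, and only where $|u-\ell|\le\delta$. Hence $|\mathbf EZ|\le Cn\delta$.

To bound $\kappa$, suppose that a hyperplane with unit normal $(\theta',\theta_d)$ separates two points lying over the same cube and within $h$ of the graph. Then $|\theta'\cdot x'+\theta_du(x')-b|\le Ch$ throughout that cube. The set where this holds has volume $O(h)$. This follows from (18) if $|\theta_d|\ge c$, and otherwise from a lower bound on the derivative in the direction $\theta'$. Therefore

$$\kappa\le Ch^{2-d}.\tag{19}$$

Now (17) gives $\mathbf E\gamma_m\lessapprox h^{d/2}\lessapprox m^{-d/(3d-2)}$.

For $d=2$, set $\delta=h^2$. A vertical line separates at most one pair. Any other line that separates a pair comes within vertical distance $Ch^2$ of the graph over the corresponding interval. If this happens at $t_1<t_2<t_3$, strong convexity gives $(t_2-t_1)(t_3-t_2)\le Ch^2$. So all such intervals lie within $Ch$ of the first or the last one, and $n^*\le C$. By (5), $\mathbf E\gamma_m\lessapprox h\lessapprox m^{-1/3}$.

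This proves part 2. Taking $A$ to be a ball proves part 1 for $\alpha\ge\alpha_d$.

**The case $d\ge3$, $1<\alpha<d/2$.** Start with $u_0=|x'|^2$ on a small cube $\Omega$, extended to a smooth compactly supported function. For all large $j$, choose disjoint strips in $\Omega$ of width $cj^{-2}$. Pack the $j$th strip with $n\asymp j^{-2}h^{1-d}$ cubes $Q$ of side $h=2^{-j}$.

Let $\psi_Q$ be a rescaled copy of a fixed smooth function that is supported inside the cube, equals $1$ on one subcube, and equals $-1$ on another. With independent fair signs $\varepsilon_Q$, set

$$u=u_0+\sum_Q\varepsilon_Q\,\operatorname{side}(Q)^\alpha\,\psi_Q.$$

The supports are disjoint, so $u$ has bounded $C^\alpha$ norm. The function $\varphi=\arctan(u(x')-x_d)$ defines a set of regularity $\alpha$.

Choose $j$ so that $h^{d-1+\alpha}\asymp\log m/m$. Over the two subcubes of each $Q$ at this level, take the regions $|x_d-u_0(x')|<h^\alpha$. They have opposite labels, in an order decided by $\varepsilon_Q$. Thus $\mathbf EZ=0$, and (19) applies to $u_0$. By (17), $\mathbf E\gamma_m\lessapprox h^{d/2}\lessapprox m^{-\beta(\alpha)}$.

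**The case $\alpha\le1$.** For all large $j$, choose disjoint slabs of width $cj^{-2}$ in a fixed cube inside $B$. Put $h=2^{-j}$ and $s=10h^{1-\alpha/d}$. Pack the $j$th slab with $n\asymp j^{-2}s^{-d}$ grid cubes of side $s$.

In each grid cube, independently, place a box made of two adjacent cubes of side $h$. Its center is uniform in the concentric cube of side $s/2$. Toss a fair coin to put one of its two halves into $A$. Then

$$\operatorname{vol}(A\triangle(A+z))\le C\sum_jj^{-2}2^{-j\alpha}\min(1,2^j|z|)\le C|z|^\alpha.$$

Choose $j$ with $h^d\asymp\log m/m$, and use the halves at this level as regions. Again $\mathbf EZ=0$. A hyperplane meets $O(s^{1-d})$ grid cubes, and in each it meets the box with probability $O(h/s)$. So $\kappa+1\le Chs^{-d}$. By (17),

$$\mathbf E\gamma_m\lessapprox\sqrt{hs^d}\lessapprox m^{-(d+1-\alpha)/(2d)}.$$

**The case $d=2$, $1<\alpha<2$.** Here we need a curve that stays away from lines at every scale. The argument is a form of local nondeterminism [Ber73].

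Let $\psi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. With independent $\varepsilon_{j,z}$ uniform on $[-1,1]$ and a small constant $c_0$, set

$$u(t)=c_0\sum_{j\ge0}\sum_{z=0}^{2^j}\varepsilon_{j,z}2^{-j\alpha}\psi(2^jt-z).$$

Since $1<\alpha<2$, the $C^\alpha$ norm of $u$ is bounded by a constant. Define $A$ by $\varphi=\arctan(u(x_1)-x_2)$.

Choose $h$ with $h^{1+\alpha}\asymp\log m/m$. Divide $[0,\frac12]$ into intervals of length $h$ and keep every second one. Over each, take the two regions of thickness $h^\alpha$ adjacent to the graph.

Say that an affine function $\ell$ *visits* an interval if $|u-\ell|\le Ch^\alpha$ somewhere in it. A nonvertical line that separates a pair visits its interval. A line visiting two intervals has bounded coefficients. After enlarging $C$, we may round these to multiples of $h^2$, which leaves $O(h^{-4})$ lines.

Fix one such line $\ell$ and $q$ intervals with centers $t_1<\dots<t_q$. Put $g_i=t_i-t_{i-1}\ge2h$. Suppose $\ell$ visits them all. The mean value theorem and the Hölder continuity of $u'$ give $|u'-\ell'|\le Cg_i^{\alpha-1}$ on the $i$th interval, for $i\ge2$. Therefore

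$$|u(t_i)-\ell(t_i)|\le Chg_i^{\alpha-1}\qquad(2\le i\le q).\tag{20}$$

For each $i\ge2$, choose a term of the series with $g_i/4<2^{-j}\le g_i/2$ whose bump equals $1$ at $t_i$. This bump vanishes at $t_1,\dots,t_{i-1}$, so the chosen terms are distinct. Condition on all other coefficients, and reveal the chosen ones in order. At step $i$, the value $u(t_i)$ is uniform on an interval of length at least $cg_i^\alpha$. Hence (20) has probability at most $\prod_{i\ge2}(Ch/g_i)$.

Let $n_\ell$ be the number of intervals visited by $\ell$. Summing over the choices of intervals gives

$$\mathbf E\binom{n_\ell}q\le h^{-1}\big(C\log(1/h)\big)^{q-1}.$$

Take $q=\lceil\log(1/h)\rceil$, use $(n_\ell/q)^q\le1+\binom{n_\ell}q$, and sum over the $O(h^{-4})$ lines. Taking $q$th roots gives $\mathbf En^*\le C\log^2(1/h)$. By (5), $\mathbf E\gamma_m\lessapprox h\lessapprox m^{-1/(1+\alpha)}$. ∎
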